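# ON THE SUMMATION OF THE PERTURBATION SERIES OF STOCHASTIC TRACKING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steady-state moments of the error of a linear tracking algorithm can be expanded to any order in the step-size $\mu$. This paper decides when the resulting power series gives the exact moments. The data are stationary and strongly mixing, and the gain matrices are bounded, symmetric and nonnegative, with a positive definite mean. This covers the normalized LMS, and the LMS with bounded regressors. The noises may be bounded and dependent, or i.i.d. and independent of the regressors with enough moments.

Under geometric mixing the series is Borel summable, and its sum is the exact moment at every step-size inside the nonexpansive range, which is $0<\mu<2$ for the normalized LMS. Yet the series may diverge for every $\mu\neq0$, whatever positive mixing rate is prescribed. For regular rates $\alpha(n)=O(e^{-h(n)})$, we find the worst-case growth of the coefficients up to a geometric factor. We also show that the series determines the moments within this class if and only if
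$$\sum_n n^{-3/2}\sqrt{h(n)\log n}=\infty .$$
For the rates $\exp(-n/(\log n)^b)$, this means $b\le3$.

**keywords** 60G35, 62L20, 93E35, 40G10, 30D60

## 1. Introduction

Consider the regression model
$$y_t=\phi_t^T\theta_t+v_t,\qquad \theta_{t+1}=\theta_t+w_{t+1},\tag{1}$$
in which $\theta_t\in\mathbb R^d$ has to be tracked from the outputs $y_t$ and the regressors $\phi_t$, despite the measurement noise $v_t$ and the lag noise $w_t$. A fixed step-size algorithm has the form
$$\hat\theta_{t+1}=\hat\theta_t+\mu L_t(y_t-\phi_t^T\hat\theta_t).\tag{2}$$
The LMS corresponds to $L_t=\phi_t$, and the normalized LMS to $L_t=\phi_t/(\epsilon+|\phi_t|^2)$ with $\epsilon>0$. The error $\delta_t=\hat\theta_t-\theta_t$ satisfies
$$\delta_{t+1}=(I-\mu F_t)\delta_t+\xi_t,\tag{3}$$
with gain matrix $F_t=L_t\phi_t^T$ and excitation $\xi_t=\mu L_tv_t-w_{t+1}$.

For dependent regressors, the moments of $\delta_t$ do not in general satisfy a closed equation, and one resorts to expansions in $\mu$. Ljung and Priouret (1991), Solo (1992) and Guo and Ljung (1995) justified the leading term. Butterweck (1999) derived a power series for the weight-error correlation matrix. Aguech, Moulines and Priouret (2000) introduced a nested decomposition of the error which gives, under weak dependence, approximations of any fixed order. Their method has become a standard tool for linear stochastic approximation; see Durmus *et al* (2025) and Levin, Naumov and Samsonov (2025).

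A result of fixed order describes the limit $\mu\to0$. It does not say whether the approximations approach the true value at a given step-size as the order grows, or even whether the full list of coefficients determines that value. The closest result known to us is due to Huo, Chen and Xie (2022). For a class of uniformly ergodic Markov chains and small step-sizes, they represent the steady-state bias as an infinite power series in $\mu$. Their argument rests on the transition operator, which has no counterpart for a general mixing sequence.

Here these questions are answered for stationary strongly mixing data and bounded gain matrices, under a moment condition on the excitation.

* For exponentially stable algorithms, symmetric or not, we bound the remainder at all orders simultaneously. Under geometric mixing, a suitable truncation has error $O(\mu^{c/\mu})$ (Theorem 1).
* For symmetric gains $0\le F_t\le I$ with positive definite mean, and geometric mixing, an explicit summation of the series gives the exact moments for all $0<\mu<2$ (Theorem 2). The small step-size theory therefore contains the large step-size theory.
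* For the same gains and regular mixing rates, we give a necessary and sufficient condition on the rate for the series to determine the moments (Theorem 3).
* No positive mixing rate forces the series to converge. When the condition of Theorem 3 fails, there are dependent regressors for which the independence assumption is right to all orders in $\mu$ and still gives the wrong mean-square error (Theorem 4).

Section 2 describes the method, and section 3 states the results for the general recursion (3). Section 4 applies them to (2). Section 5 solves a family of examples exactly, which shows that the results are sharp. The proofs are in the appendices.

## 2. Summation of the series: the method

We allow complex step-sizes, and we approximate the moments by rational functions of $\mu$ instead of polynomials.

The monomials in $\mu\delta_t$ of degree at most $p$ obey a linear recursion $V_{t+1}=A_tV_t$. Cut time into blocks of length about $m$, and write $V_0=B_1\cdots B_KV'$, where $B_i$ is the product of the $A_t$ over a block and $V'$ is an earlier value of $V$. For random matrices $U_1,\dots,U_k$, the last of which may be a vector, put
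$$b(U_1,\dots,U_k)=\sum_{r\ge1}(-1)^{r-1}\!\!\sum_{0<k_1<\dots<k_r=k}\!\!E(U_1\cdots U_{k_1})\cdots E(U_{k_{r-1}+1}\cdots U_{k_r}).\tag{4}$$
The sum has $2^{k-1}$ terms, one for each set of cuts between consecutive arguments. Sorting them by the last cut gives
$$E(U_1\cdots U_n)=\sum_{k=1}^n b(U_1,\dots,U_k)\,E(U_{k+1}\cdots U_n),\tag{5}$$
where the last factor is absent for $k=n$. The quantities (4) are the Boolean cumulants. They were used for random linear equations by Terwiel (1974), and for $m$-dependent sums by Heinrich (1982), whose centering argument we adapt.

Blocks that are not adjacent are independent up to the mixing coefficient $\alpha(m)$. Each block is also close in $L_2$ to a deterministic matrix, even when $\mu$ enters the unstable half-plane by a distance of order $(\log m)/m$. So (5) gives an equation for $E(V_0)$ that is closed up to a power of the mixing rate. Its solution is a rational function of $\mu$, bounded on a domain that shrinks as $m$ grows. Theorems 1 and 2, and the sufficiency in Theorem 3, follow by comparing these functions for $m=2^n$.

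The series studied here is the power series in $\mu$ of a moment. We make no claim about the convergence of the series of random processes in the nested decomposition of Aguech *et al* (2000).

## 3. Main results

**3.1. Notations and Definitions.** We write $|\cdot|$ for the Euclidean norm of vectors and tensors and for the operator norm of matrices, and $\|U\|_q=(E|U|^q)^{1/q}$. The letters $C,c$ denote positive constants which may change from line to line. They may depend on the model and on the order of the moment, but not on $\mu$, on the order of the expansion or on the block length. For $t\ge s$, put
$$\Phi(t,s)=(I-\mu F_t)\cdots(I-\mu F_{s+1}),\qquad \Phi(s,s)=I .$$

The data are driven by a strictly stationary process $X=\{X_t\}_{t\in\mathbb Z}$ with values in a measurable space. Its mixing coefficients are
$$\alpha(n)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \psi(n)=\sup\left|\frac{P(A\cap B)}{P(A)P(B)}-1\right|,$$
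where $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge n)$ have positive probability. Note that $\alpha(n)\le\psi(n)$.

**Definition.** A nondecreasing function $h:[1,\infty)\to(0,\infty)$ is *regular* if there are constants $1<\kappa\le\kappa'$ such that $\kappa h(x)\le h(2x)\le\kappa'h(x)$ for all large $x$. For such a function and $N\ge1$, put
$$\nu(N)=\min\{m\in\mathbb N:\ m\ge3,\ h(m)\ge N\},\qquad G_N=\frac{\nu(N)}{\log\nu(N)} .$$

A regular function eventually lies between two positive powers of $x$. We assume

* **(M)** $\alpha(n)\le Ce^{-h(n)}$, where $h$ is regular.

*Geometric mixing* is the case $h(x)=cx$. Then $G_N$ is of order $N/\log(N+2)$.

**3.2. Assumptions on $\{F_t\}$.** Let $F_t=F(X_t)$ be real $d\times d$ matrices with $|F(x)|\le1$ for all $x$. Any other bound reduces to this one by rescaling $\mu$. Put $\bar F=E(F_0)$ and fix an integer $p\ge1$. We use one of two conditions.

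* **(F1)** The matrices $F(x)$ are symmetric and nonnegative, and $\bar F$ is positive definite.
* **(F2)** The eigenvalues of $\bar F$ have positive real parts. There are $\mu_0>0$ and $0<\beta<1/\mu_0$ such that $\|\Phi(t,s)\|_{2p}\le C(1-\beta\mu)^{t-s}$ for $t\ge s$ and $0<\mu\le\mu_0$.

The inequality in (F2) is the usual exponential stability condition. Under (F1), fix any $R\in(0,2)$ and put
$$\mathcal D=\{\mu\in\mathbb C\setminus\{0\}:\ \operatorname{Re}(1/\mu)\ge1/R\}.$$
This is the closed disc with diameter $[0,R]$, without the origin. Under (F2), put $\mathcal D=(0,\mu_0]$. Constants may depend on $\mathcal D$.

**3.3. Assumptions on the excitation sequence $\{\xi_t\}$.**

* **(X)** $\xi_t=\mu\,\xi'(X_t,\varepsilon_t)+\xi''(X_t,\varepsilon_t)$, where $\{\varepsilon_t\}$ is i.i.d. and independent of $X$, the functions $\xi',\xi''$ take values in $\mathbb R^d$, and
$$\sup_x E\big(|\xi'(x,\varepsilon_0)|^p+|\xi''(x,\varepsilon_0)|^p\big)<\infty .$$

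The excitation need not be centered, white, or independent of $\{F_t\}$.

**Lemma 1.** *Assume (M), (X), and (F1) or (F2). For $\mu\in\mathcal D$,*
$$\sum_{n\ge0}\|\Phi(n,0)\|_{2p}\le C|\mu|^{-2}.\tag{6}$$
*The series $\delta_t=\sum_{s<t}\Phi(t-1,s)\xi_s$ converges in $L_p$ to a stationary solution of (3). Under (F1), its $p$-th moment*
$$\Gamma(\mu)=E(\delta_0^{\otimes p})$$
*is holomorphic in the disc $|\mu-1|<1$.*

The proof is in section A. By (6), $\Gamma(\mu)$ is also the limit of the $p$-th moment of the solution of (3) started from any deterministic point.

**3.4. The Main Results.** The first theorem controls the expansion at all orders with a single constant.

**Theorem 1.** *Assume (M), (X), and (F1) or (F2). There are real tensors $\Gamma_0,\Gamma_1,\dots$ and a constant $C$ such that, for all $N\ge1$ and all $\mu\in\mathcal D$,*
$$\Big|\mu^p\Gamma(\mu)-\sum_{j<N}\Gamma_j\mu^j\Big|\le(CG_N|\mu|)^N,\qquad |\Gamma_N|\le(CG_N)^N.\tag{7}$$
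*Under geometric mixing, a choice of $N$ of order $\mu^{-1}\log(1/\mu)$ makes the remainder at most $\mu^{c/\mu}$ for all small $\mu>0$.*

We call $\sum_j\Gamma_j\mu^{j-p}$ the *perturbation series* of $\Gamma$. Its first coefficients may vanish. An asymptotic power series is unique, so any valid method of expansion produces the same coefficients.

**Theorem 2.** *Assume (F1), (X) and geometric mixing. Then $\mathcal B(t)=\sum_{j\ge0}\Gamma_jt^j/j!$ is an entire function, and*
$$\Gamma(\mu)=\mu^{-p}\int_0^\infty e^{-t}\,\mathcal B(\mu t)\,dt\qquad\text{for every }0<\mu<2,\tag{8}$$
*where the integral converges absolutely. Moreover, there is $c_0>0$ such that, for every fixed $\mu\in(0,2)$ and every $b<c_0(1/\mu-1/2)$,*
$$\Gamma(\mu)=\sum_{j<N}\Gamma_j\mu^{j-p}\int_0^{c_0(\log N)/\mu}\frac{t^je^{-t}}{j!}\,dt+O(N^{-b})\qquad(N\to\infty).\tag{9}$$

For slower mixing, we ask whether any procedure at all can recover the moments from the series. Call $\mu\mapsto\lambda(\Gamma(\mu))$, with $\lambda$ a real linear form, a *scalar moment* of order $p$. The mean-square error is an example.

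**Theorem 3.** *Let $h$ be regular. The following statements are equivalent.*

*(i) For every $p$, and any two models satisfying (M), (F1) and (X), scalar moments of order $p$ that have the same perturbation series are equal for all $0<\mu<2$.*

*(ii) The function $h$ satisfies*
$$\sum_{n\ge2}\frac{\sqrt{h(n)\log n}}{n^{3/2}}=\infty.\tag{10}$$

Condition (10) fails for $h(x)=x^a$ with $a<1$. If $h(x)=x/(\log x)^b$ for large $x$, it holds exactly when $b\le3$. For $1<b\le3$, the series thus determines the moments although, by Theorem 4 below, even $\mathcal B$ may have zero radius of convergence.

Theorems 1 and 2 and the implication (ii)⇒(i) are proved in section B. The converse is Theorem 4(iii).

## 4. Exact performance of adaptive tracking algorithms

We return to (1) and (2), and assume the following.

* **(H1)** $\phi_t=\phi(X_t)$, where $X$ is stationary and geometrically strongly mixing. No proper linear subspace of $\mathbb R^d$ contains $\phi_0$ almost surely.
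* **(H2)** $v_t=v(X_t,\varepsilon_t)$ and $w_{t+1}=w(X_t,\varepsilon_t)$, where $\{\varepsilon_t\}$ is i.i.d. and independent of $X$, and $\sup_xE(|v(x,\varepsilon_0)|^p+|w(x,\varepsilon_0)|^p)<\infty$.

Condition (H2) holds for i.i.d. noises with $p$ moments that are independent of the regressors. It also holds for bounded noises that are jointly stationary and geometrically mixing with the regressors, since these can be included in $X$.

**Proposition 1.** *Assume (H1) and (H2), and let the initial error be deterministic. For the normalized LMS, $\lim_tE((\hat\theta_t-\theta_t)^{\otimes p})$ equals the Borel sum (8) of its perturbation series for every $0<\mu<2$. For the LMS with $|\phi_t|\le B$, the same holds for every $0<\mu<2/B^2$.*

*Proof.* For the normalized LMS, $0\le F_t\le I$ and $|L_t|\le1/(2\sqrt\epsilon)$. Thus (H1) gives (F1), (H2) gives (X), and Theorem 2 applies. For the LMS, replace $L_t$ by $\phi_t/B^2$ and $\mu$ by $B^2\mu$. □

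The normalized LMS needs no moment condition on the regressors. In particular, stable Gaussian autoregressions are covered.

For the unnormalized LMS, boundedness cannot simply be dropped. Li and Wu (2026) give geometrically mixing regressors with Gaussian marginals for which all steady-state moments are infinite at every small step-size. Unbounded gains are not treated here. For nonsymmetric gains, as in temporal-difference learning, Theorem 1 applies under (F2), but we do not claim summability.

## 5. A worked-out example

Take the LMS with $d=1$ and $p=2$, under the following conditions.

* **(E1)** $X_t=\phi_t$ is stationary, with $P(\phi_t=0)=P(\phi_t=1)=1/2$.
* **(E2)** $\{v_t\}$ and $\{w_t\}$ are centered i.i.d. sequences with variances $\sigma_v^2$ and $\gamma^2>0$. The three sequences $\phi,v,w$ are independent.

If the regressors are i.i.d., the mean-square error is
$$\Gamma_{\rm iid}(\mu)=\frac{\mu^2\sigma_v^2+2\gamma^2}{\mu(2-\mu)} .$$
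The next proposition shows that a wide range of corrections to this formula is produced by rapidly mixing regressors. For a polynomial or power series $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Proposition 2.** *Let $\vartheta$ be a nonincreasing sequence in $(0,1]$. For $n\ge1$, let $k_n,m_n$ be positive integers, and let $P_n$ be a real polynomial of degree at most $m_nk_n$, such that*
$$(m_n+4)\,k_n\,2^{n(k_n+1)}\,\|P_n\|\le2^{-n-3}\,\vartheta(m_n+6).\tag{11}$$
*Then there are regressors satisfying (E1), with $\psi(g)\le\vartheta(g)$ for all $g\ge3$, such that under (E2)*
$$\Gamma(\mu)=\Gamma_{\rm iid}(\mu)+\gamma^2\,\frac{1+6a+a^2}{64}\sum_{n\ge1}(a-1)^{k_n}P_n(a),\qquad a=1-\mu+\frac{\mu^2}2,\tag{12}$$
*for all $0<\mu<2$.*

Three choices of the polynomials give the following result.

**Theorem 4.** *Consider the scalar LMS under (E1) and (E2).*

*(i) For every positive nonincreasing sequence $\vartheta$, there are regressors with $\psi(g)\le\vartheta(g)$ for $g\ge3$ whose perturbation series has zero radius of convergence.*

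*(ii) For every regular $h$, there are regressors with $\psi(g)\le e^{-h(g)}$ for $g\ge3$ such that $|\Gamma_N|\ge(cG_N)^N$ for infinitely many $N$.*

*(iii) If $h$ is regular and (10) fails, there are regressors with $\psi(g)\le e^{-h(g)}$ for $g\ge3$ such that*
$$\Gamma(\mu)-\Gamma_{\rm iid}(\mu)=O(\mu^N)\quad(\mu\downarrow0)\quad\text{for every }N,$$
*while $\Gamma(\mu)\ne\Gamma_{\rm iid}(\mu)$ for all $\mu\in(0,2)$ outside a discrete set.*

Both results are proved in section C. The positive results need only strong mixing, whereas these examples are $\psi$-mixing. Strengthening $\alpha$ to $\psi$ in (M) would therefore improve neither (7) nor (10).

## Appendix A. Rational approximation of the moments

We use the following standard inequalities. If the scalar variables $U$ and $U'$ depend on $X$ through times at least $m$ apart, one on each side of the gap, then
$$|\operatorname{cov}(U,U')|\le C\alpha(m)\|U\|_\infty\|U'\|_\infty,\qquad |\operatorname{cov}(U,U')|\le C\alpha(m)^{1/2}\|U\|_\infty\|U'\|_2\tag{13}$$
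(Hall and Heyde (1980), Appendix III). If a bounded, centered, stationary sequence has strong mixing coefficients that decay faster than every power, its partial sums satisfy $E|S_n|^{2q}\le C_qn^q$ for every integer $q\ge1$ (Yokoyama (1980)).

**Proof of Lemma 1:** Under (F2), (6) is immediate. Assume (F1). Since $F_t^2\le F_t$, for $z\in\mathbb C^d$ and $\mu\in\mathcal D$ we have
$$|(I-\mu F_t)z|^2\le|z|^2-(2/R-1)|\mu|^2\,|F_t^{1/2}z|^2.\tag{14}$$
By the ergodic theorem, there is $\ell$ such that the event $F_1+\dots+F_\ell\ge I$ has probability $\pi_0>0$. Put $z_t=\Phi(t,0)z$ and $Q=\sum_{t=1}^\ell|F_t^{1/2}z_{t-1}|^2$. Since $|\mu|\le2$, we have $|z_{t-1}-z|\le2\sqrt{\ell Q}$ for $t\le\ell$. On this event, therefore,
$$|z|\le\Big(\sum_{t=1}^\ell|F_t^{1/2}z|^2\Big)^{1/2}\le(1+2\ell)\sqrt Q ,$$
and (14) gives $|\Phi(\ell,0)|\le e^{-c|\mu|^2}$. Off this event, $|\Phi(\ell,0)|\le1$.

By the moment bound with $q=4p$, the event occurs in at least $\pi_0n/2$ of the first $n$ blocks, except with probability $Cn^{-4p}$. Hence
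$$\|\Phi(n\ell,0)\|_{2p}\le e^{-c|\mu|^2n}+Cn^{-2},$$
which proves (6).

In both cases, conditioning on $X$ gives $\|\Phi(t-1,s)\xi_s\|_p\le C\|\Phi(t-1,s)\|_p$, so the series converges. Under (F1), every compact subset of $\{|\mu-1|<1\}=\{\operatorname{Re}(1/\mu)>1/2\}$ lies in some $\mathcal D$, and the convergence is uniform there. The moments of the partial sums are polynomials in $\mu$, so $\Gamma$ is holomorphic. □

Put
$$f(\mu)=\mu^p\Gamma(\mu),\qquad\eta=\frac1{500p},\qquad\rho_m=\frac{\eta\log m}m .$$
Let $J_m=\{\zeta:\operatorname{Re}\zeta\ge0,\ |\zeta|\le m^{\eta-1}\}$ under (F1), and $J_m=\{0\}$ under (F2). Let $\mathcal R_m$ be the open $\rho_m$-neighborhood of $J_m$ in $\mathbb C$. Since $\rho_m\le m^{\eta-1}$, we have $|\mu|\le2m^{\eta-1}$ on $\mathcal R_m$.

**Proposition 3.** *Under the assumptions of Theorem 1, for every large $m$ there is a rational function $g_m$ such that $|g_m|\le C$ on $\mathcal R_m$ and*
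$$|f(\mu)-g_m(\mu)|\le e^{-h(m)/40}\qquad\text{for }\mu\in\mathcal R_m\cap\mathcal D,\ |\mu|\ge m^{-2}.\tag{15}$$

We first linearize the problem. Let $\mathbf e(z)$ be the vector of all monomials in $z\in\mathbb C^d$ of degree at most $p$, ordered by degree. Define the matrix $T(M,z')$ by $\mathbf e(Mz+z')=T(M,z')\mathbf e(z)$. Its entries are polynomials of degree at most $p$ in $(M,z')$, and composition of affine maps corresponds to multiplication of these matrices. Put
$$A(x,\mu)=E\,T\big(I-\mu F(x),\ \mu^2\xi'(x,\varepsilon_0)+\mu\xi''(x,\varepsilon_0)\big),\qquad A_t=A(X_t,\mu),\qquad\bar A=E(A_0).$$
The matrix $A(x,\mu)$ is a polynomial in $\mu$, with coefficients bounded in $x$, and $A(x,0)=I$.

Write $\bar A=I-\mu\mathcal K+O(|\mu|^2)$, and let $\mathcal K'$ be $\mathcal K$ without its first row and column. This matrix is block triangular by degree. The eigenvalues of its $i$-th diagonal block, $1\le i\le p$, are sums of $i$ eigenvalues of $\bar F$. So $\mathcal K'$ is invertible.

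For $\mu\in\mathcal D$, let $V_t=E(\mathbf e(\mu\delta_t)\mid X)$ and $\bar V=E(V_0)$. The sequence $V_t$ is stationary, and $V_t$ is a function of $\{X_s\}_{s<t}$. Given $X$, the variable $\varepsilon_t$ is independent of $\delta_t$. Together with the conditional Minkowski inequality and (6), this gives
$$V_{t+1}=A_tV_t,\qquad\|V_0\|_2\le C|\mu|^{-p}.\tag{16}$$

**Lemma 2.** *Put $\Lambda=m^{1/50}$. For large $m$, $\mu\in\mathcal R_m$ and $\ell\le2m$,*
$$|A_\ell\cdots A_1|\le\Lambda,\qquad|\bar A^\ell|\le\Lambda,\qquad\|A_\ell\cdots A_1-\bar A^\ell\|_2\le m^{-1/3}.$$

**Proof of Lemma 2:** We have $|I-\mu F(x)|\le1+2\rho_m$. This is clear under (F2). Under (F1), it follows from $|1-\mu\lambda|^2\le1+2\rho_m+|\mu|^2$ for $0\le\lambda\le1$. A product of at most $2m$ such matrices thus has norm at most $m^{4\eta}$.

For fixed $x_1,\dots,x_\ell$, it follows that $A(x_\ell,\mu)\cdots A(x_1,\mu)=E\,T(M,z')$, where $|M|\le m^{4\eta}$ and $\|z'\|_p\le Cm|\mu|m^{4\eta}\le Cm^{5\eta}$. The norm of this product is at most $Cm^{5p\eta}\le\Lambda$. Averaging over independent $x_i$ gives the bound for $\bar A^\ell$.

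For the last bound we sum by parts, as in Lemma 3 of Aguech *et al* (2000). Put $\Pi_t=A_\ell\cdots A_{t+1}$ and $S_t=\sum_{s=1}^t(A_s-\bar A)$. Then
$$A_\ell\cdots A_1-\bar A^\ell=\sum_{t=1}^\ell\Pi_t(A_t-\bar A)\bar A^{t-1}=S_\ell\bar A^{\ell-1}+\sum_{t=1}^{\ell-1}\Pi_{t+1}(A_{t+1}S_t-S_t\bar A)\bar A^{t-1}.$$
Here $\|S_t\|_2\le C|\mu|\sqrt m$ and $|A_{t+1}S_t-S_t\bar A|\le C|\mu||S_t|$. The $L_2$ norm is therefore at most
$$C\Lambda^2|\mu|\sqrt m\,(1+m|\mu|)\le Cm^{1/25+2\eta-1/2}\le m^{-1/3}.\qquad\square$$

**Lemma 3.** *Let $m$ be large, $m\le\ell\le2m$, and $K=\lfloor h(m)/(4\log m)\rfloor$. There is a matrix polynomial $\Sigma_\ell(\mu)$ such that $|\Sigma_\ell(\mu)|\le C|\mu|m^{6/7}$ on $\mathcal R_m$, and*
$$|(I-\bar A^\ell-\Sigma_\ell)\bar V|\le2m^{-K/7}\|V_0\|_2\qquad\text{on }\mathcal R_m\cap\mathcal D.\tag{17}$$

**Proof of Lemma 3:** Put $B_i=A_{-(i-1)\ell-1}\cdots A_{-i\ell}$ and $Y_i=B_i-\bar A^\ell$. By Lemma 2, $|Y_i|\le2\Lambda$ and $\|Y_i\|_2\le m^{-1/3}$. By (M), $\alpha(m)\le Cm^{-4K}$.

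Consider $r\le K$ consecutive matrices $Y_i$, and select every second one, starting with the first. There are $r'=\lceil r/2\rceil$ selected matrices, and their blocks are at least $m$ apart. Repeated use of (13) gives
$$E\prod_{\rm selected}|Y_i|^2\le m^{-2r'/3}+Cr'\alpha(m)(2\Lambda)^{2r'}\le2m^{-2r'/3}.$$
Bound the other factors by $2\Lambda$. The product of all $r$ matrices then has $L_2$ norm at most
$$\sqrt2\,(2\Lambda)^{r/2}m^{-r/6}\le(m^{-1/7}/2)^r .$$
By (4), for $k\le K$,
$$|b(Y_1,\dots,Y_k)|\le m^{-k/7},\qquad|b(Y_1,\dots,Y_K,V_{-K\ell})|\le m^{-K/7}\|V_0\|_2,\tag{18}$$
where the second bound also requires $\mu\in\mathcal D$.

Define $\Sigma_\ell=\sum_{k=1}^Kb(Y_1,\dots,Y_k)$. This polynomial vanishes at $\mu=0$ and is bounded by $2m^{-1/7}$ on $\mathcal R_m$. Hence $|\Sigma_\ell|\le2m^{-1/7}|\mu|/\rho_m$ on $\mathcal R_m$, by the Schwarz lemma if $|\mu|<\rho_m$ and trivially otherwise. This proves the first assertion.

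By (16), $B_{k+1}\cdots B_KV_{-K\ell}=V_{-k\ell}$. So (5) gives
$$\bar V=\sum_{k=1}^Kb(B_1,\dots,B_k)\bar V+b(B_1,\dots,B_K,V_{-K\ell}).\tag{19}$$
We have $b(B_1)=\bar A^\ell+b(Y_1)$. In the other cumulants, replace the $B_i$ by the $Y_i$, one at a time. By multilinearity, each replacement leaves an error which is a cumulant with at least two arguments, one of them the constant $\bar A^\ell$.

If the constant is the first or the last argument, the terms of (4) cancel in pairs. Otherwise, fix all cuts except the two next to the constant. The four corresponding terms add up, apart from common outer factors and a sign, to
$$E(U\bar A^\ell U')-E(U)\bar A^\ell E(U'),$$
where $U$ and $U'$ are products of arguments on the two sides of the constant. A whole block separates them, so (13) applies entry by entry. The total error in (19) is at most
$$CK^2(4\Lambda)^K\alpha(m)^{1/2}\|V_0\|_2\le m^{-K}\|V_0\|_2 .$$
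With (18), this proves (17). □

**Proof of Proposition 3:** The matrix $I-\bar A^\ell$ can lose rank at nonzero points of $\mathcal R_m$ near the imaginary axis. We avoid this by combining two block lengths. Let $s=\lfloor m^{9/10}\rfloor$ and
$$D=(I-\bar A^{m+s}-\Sigma_{m+s})-\bar A^s(I-\bar A^m-\Sigma_m)=I-\bar A^s-\Sigma_{m+s}+\bar A^s\Sigma_m .$$
Uniformly on $\mathcal R_m$, we have $|\mu|s\to0$ and $\bar A^s=I-\mu s\mathcal K+O(|\mu|^2s^2)$. Since $m^{6/7}=o(s)$, the polynomial $D/(\mu s)$ equals $\mathcal K+o(1)$ there.

Delete the first row of $D/(\mu s)$, and write what remains as $(D_0,D_1)$, where $D_0$ is the first column. Then $D_1=\mathcal K'+o(1)$. For large $m$, the rational function $-D_1^{-1}D_0$ is therefore bounded by a constant on $\mathcal R_m$. Write $\bar V=(1,\bar V')$. By (16) and (17),
$$|\bar V'+D_1^{-1}D_0|\le Cm^{-K/7}|\mu|^{-p-1}\le Cm^{2p+3}e^{-h(m)/28}$$
for $\mu\in\mathcal R_m\cap\mathcal D$ with $|\mu|\ge m^{-2}$. The entries of $f$ are entries of $\bar V'$. Take for $g_m$ the corresponding entries of $-D_1^{-1}D_0$. Since $h(m)/\log m\to\infty$, (15) follows. □

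## Appendix B. Proof of Theorems 1, 2 and 3

We now take $m=2^n$. In this section we write $g_n,J_n,\mathcal R_n$ for $g_{2^n},J_{2^n},\mathcal R_{2^n}$. Put
$$r_n=\rho_{2^n},\qquad H_n=h(2^n).$$
Grouping the terms of (10) in dyadic blocks shows that (10) is equivalent to
$$\sum_n(nH_n2^{-n})^{1/2}=\infty.\tag{20}$$

Fix a large $n_0$. For $n\ge n_0$, we have $r_n/2\le r_{n+1}<r_n\le1$ and $\mathcal R_{n+1}\subset\mathcal R_n$. Under (F1), every $\mu\in\mathcal R_n$ with $\operatorname{Re}\mu\ge r_n/4$ lies in $\mathcal D$, because $|\mu|^2=o(r_n)$. Put $\Delta_{n_0}=g_{n_0}$, and $\Delta_n=g_n-g_{n-1}$ for $n>n_0$.

**Lemma 4.** *There is $c_1\in(0,1/40]$ such that*
$$|\Delta_n(\mu)|\le Ce^{-c_1H_n}\qquad\text{when }\operatorname{dist}(\mu,J_n)\le r_n/2.\tag{21}$$
*Put $\Theta_N=\sum_{n\ge n_0}e^{-c_1H_n}r_n^{-N}$. Then $\Theta_N\le(CG_N)^N$ for $N\ge1$. The $j$-th Taylor coefficient of $g_n$ at $0$ converges to a limit $\Gamma_j$, with $|\Gamma_j|\le C2^j\Theta_j$, and*
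$$\Big|g_n(\mu)-\sum_{j<N}\Gamma_j\mu^j\Big|\le C\,\Theta_N\,r_n^N\qquad(|\mu|\le r_n/4,\ N\ge0).\tag{22}$$

**Proof of Lemma 4:** We use the following case of the two-constants theorem. If a function is holomorphic and bounded by $M$ in the unit disc, and bounded by $M'\le M$ on $[1/4,1/2]$, then it is bounded by $(M')^\omega M^{1-\omega}$ on $|z|\le1/2$. Here $\omega>0$ is an absolute constant.

Let $n>n_0$ and $\zeta\in J_n$. The function $\Delta_n$ is bounded by $C$ in the disc with center $\zeta$ and radius $r_n$. By (15), it is bounded by $2e^{-H_{n-1}/40}$ on $\zeta+[r_n/4,r_n/2]$. Since $H_{n-1}\ge H_n/\kappa'$, (21) follows. For $n=n_0$, it holds after increasing $C$.

Let $n_*$ be the smallest $n\ge n_0$ with $2^n\ge\nu(N)$. Then $1/r_{n_*}\le CG_N$ and $H_{n_*+i}\ge\kappa^iN$. Hence
$$\Theta_N\le r_{n_*}^{-N}\Big(\Theta_0+\sum_{i\ge1}(2^ie^{-c_1\kappa^i})^N\Big)\le(CG_N)^N .$$

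By Cauchy's inequality, the $j$-th Taylor coefficient of $\Delta_i$ is at most $Ce^{-c_1H_i}(2/r_i)^j$. Summing over $i$ gives $\Gamma_j$ and its bound.

The difference in (22) is the sum of the Taylor remainders of order $N$ of the $\Delta_i$ with $i\le n$, minus the Taylor polynomials of the $\Delta_i$ with $i>n$. The $i$-th term is at most $Ce^{-c_1H_i}\sum_j2^{-j}(r_n/r_i)^j$. The sum runs over $j\ge N$ if $i\le n$, and over $j<N$ if $i>n$. In both cases it is at most $2(r_n/r_i)^N$, which proves (22). □

**Proof of Theorem 1:** Let $\mu\in\mathcal D$ satisfy $r_{n+1}/4<|\mu|\le r_n/4$ for some $n\ge n_0$. By (15), $|f(\mu)-g_n(\mu)|\le e^{-c_1H_n}\le\Theta_Nr_n^N$. With (22) and $r_n\le8|\mu|$, the remainder in (7) is at most $C\Theta_N(8|\mu|)^N$.

On the rest of $\mathcal D$, $|\mu|$ is bounded above and below, and $f$ is bounded by (16). Since $\Theta_j\le\Theta_N$ for $j\le N$, the remainder there is at most $C^{N+1}\Theta_N|\mu|^N$. Lemma 4 now gives (7). The coefficients are real because $f$ is real for real $\mu$.

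Under geometric mixing, take $N=\lfloor c\mu^{-1}\log(1/\mu)\rfloor$ with $c$ small. For small $\mu$, we then have $CG_N\mu\le1/e$, so the remainder is at most $e^{-N}$. □

**Proof of Theorem 2:** We use the theorem of F. Nevanlinna in the form given by Sokal (1980). Suppose that $f$ is holomorphic in the disc $\operatorname{Re}(1/\mu)>1/R$, and satisfies there
$$\Big|f(\mu)-\sum_{j<N}\Gamma_j\mu^j\Big|\le C^{N+1}N!\,|\mu|^N\quad\text{for all }N .$$
Then $\mathcal B(t)=\sum\Gamma_jt^j/j!$ converges near $0$ and extends analytically along $[0,\infty)$. Moreover, $f(\mu)=\mu^{-1}\int_0^\infty e^{-t/\mu}\mathcal B(t)\,dt$ in that disc, with absolute convergence.

Here $G_N\le CN/\log(N+2)$ and $N^N\le e^NN!$. So (7) gives the hypothesis for every $R<2$. It also gives
$$|\Gamma_j|/j!\le(C_1/\log(j+2))^j\qquad(j\ge1)$$
for some $C_1$. Hence $\mathcal B$ is entire, and (8) holds.

For (9), put $c_0=1/(2C_1)$. On $[0,c_0\log N]$, the terms of $\mathcal B$ with $j\ge N$ contribute at most $2^{1-N}$. For $\mu<\mu'<2$,
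$$\int_{c_0\log N}^\infty e^{-t/\mu}|\mathcal B(t)|\,dt\le N^{-c_0(1/\mu-1/\mu')}\int_0^\infty e^{-t/\mu'}|\mathcal B(t)|\,dt .$$
Taking $\mu'$ close to $2$ proves (9). □

**Proof of Theorem 3, (ii)⇒(i):** The exponent $3/2$ in (10) is the one that governs boundary quasi-analyticity in the disc (Carleson (1952), Korenblum (1965)). We transfer the problem to a half-plane, and conclude with the Stieltjes moment problem.

Take $R=1$. Let $f$ now denote $\mu^p$ times the difference of the two scalar moments, and let $g_n,\Delta_n$ be the corresponding differences. Up to constant factors, (15), (21) and (22) remain valid, with all $\Gamma_j=0$. Using the principal branch of $w^\eta$, define
$$\chi(w)=\frac w{1+w+w^\eta},\qquad\tilde f=f\circ\chi .$$
For $w\ne0$ with $\operatorname{Re}w\ge0$, we have
$$\operatorname{Re}(1/\chi(w))\ge1+\sin(\pi\eta/2)|w|^{\eta-1}.$$
So $\chi(w)\in\mathcal D$, and $\operatorname{Re}\chi(w)\ge c|w|^{1+\eta}$ for small $w$. Also, $\chi(w)/w$ and $\chi'(w)$ tend to $1$ as $w\to0$ in the slit plane. We claim that
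$$|\tilde f^{(N)}(w)|\le C^{N+1}N!\,\Theta_N\qquad(\operatorname{Re}w\ge0,\ w\ne0,\ N\ge0).\tag{23}$$

Fix a small $w_0>0$. If $|w|\ge w_0$, then on a disc of fixed radius around $w$, the function $1/\chi$ is bounded and has real part at least $3/4$. By Lemma 1, $\tilde f$ is uniformly bounded on these discs, and Cauchy's inequality gives (23).

Let $|w|<w_0$. Let $n_1$ be the largest $n$ with $r_n\ge16|w|$, and let $n_2$ be the largest $n$ with $2^{n(\eta-1)}\ge2|w|$. For $w_0$ small enough, $n_0\le n_1\le n_2$, $\chi(w)\in J_{n_2}$, and
$$\operatorname{Re}\chi(w)\ge c\,2^{-n_2(1-\eta^2)}\ge r_{n_2}.$$
For $n\ge n_1$, let $U_n$ be the disc with center $w$ and radius $r_n/64$. This radius is at most $|w|/2$, and $\chi$ maps $U_n$ to within $r_n/32$ of $\chi(w)$. Write
$$f=g_{n_1}+\sum_{n_1<n\le n_2}\Delta_n+(f-g_{n_2}).$$
After composition with $\chi$, the terms are bounded as follows:

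* the first by $C\Theta_Nr_{n_1}^N$ on $U_{n_1}$, by (22);
* each $\Delta_n$ by $Ce^{-c_1H_n}$ on $U_n$, by (21);
* the last by $Ce^{-c_1H_{n_2}}$ on $U_{n_2}$, by (15).

Applying Cauchy's inequality to each term on its own disc proves (23).

By (23), all derivatives of $\tilde f$ extend continuously to $w=0$. They vanish there, since $\tilde f(w)=O(|w|^N)$ for every $N$ by Theorem 1. Put
$$k(t)=\frac1{2\pi}\int_{\mathbb R}\frac{\tilde f(iy)}{(1+iy)^2}\,e^{iyt}\,dy .$$
This function is real and bounded. It vanishes for $t<0$, as one sees by closing the contour in the right half-plane. Integration by parts and (23) give $|t^Nk(t)|\le(CNG_N)^N$ for $N\ge1$. By Fourier inversion and differentiation at $y=0$, all moments of $k$ vanish. So its positive and negative parts $k^+$ and $k^-$ have the same moments $s_N$.

Since $G_N$ grows at most polynomially, the bound on $t^{N+2}k(t)$ yields
$$s_N^{1/(2N)}\le C\big((N+2)G_{N+2}\big)^{1/2}.$$
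For large $n$, at least $cH_n$ integers $N$ lie in $(H_{n-1},H_n]$, and each of them has $G_N\le C2^n/n$. By (20),
$$\sum_N(NG_N)^{-1/2}\ge c\sum_{n\ \rm large}(nH_n2^{-n})^{1/2}=\infty .$$
Carleman's criterion says that a measure on $[0,\infty)$ whose moments satisfy $\sum s_N^{-1/(2N)}=\infty$ is the only measure on $[0,\infty)$ with these moments (Shohat and Tamarkin (1943)). Thus $k^+=k^-$, so $k=0$ and $\tilde f=0$. Then $f$ vanishes on an interval, and by Lemma 1 it vanishes on $(0,2)$. □

## Appendix C. Proof of Proposition 2 and Theorem 4

**C.1. A finitely dependent building block.** We use signed weights on disjoint intervals, in the spirit of the measure of Shearer (1985). That weak interactions among many variables can destroy analyticity is known for Gibbs fields (Dobrushin and Martirosyan (1988)).

Let $\mathcal A$ be a finite family of nonempty subsets of $\{2,\dots,L-1\}$, with real weights $c_A$. Suppose that, for each $A\in\mathcal A$, consecutive elements of $\{0\}\cup A$ differ by at most $m$. Each site $t\in\mathbb Z$ carries two signs $\sigma_t,\tau_t\in\{-1,1\}$, and we write $\sigma_S=\prod_{s\in S}\sigma_s$.

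A *word* is a pair $(t,A)\in\mathbb Z\times\mathcal A$. Its *span* is the interval $[t,t+\max A]$, and its *value* is $c_A\tau_t\sigma_{t+A}$. For a finite interval $I$, let $Z_I$ be the sum, over all sets of words with disjoint spans contained in $I$, of the products of their values. The empty set contributes $1$.

**Lemma 5.** *Suppose that $\omega=L\sum_A|c_A|\le1/4$. Then the $Z_I$ are the densities, with respect to independent fair signs, of a stationary process $\{(\sigma_t,\tau_t)\}$. It satisfies $\psi(g)\le4\omega$ for $g\ge1$, and $\psi(g)=0$ for $g>m$.*

**Proof of Lemma 5:** Let $I'$ be $I$ without one endpoint. We show by induction on the length of $I$ that $Z_I>0$ and $|Z_I/Z_{I'}-1|\le2\omega/L$.

The difference $Z_I-Z_{I'}$ has at most one term $\pm c_AZ_{I''}$ for each $A$, where $I''$ is obtained from $I'$ by removing at most $L$ sites at the same end. By the induction hypothesis,
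$$Z_{I''}\le(1-2\omega/L)^{-L}Z_{I'}\le2Z_{I'}.\tag{24}$$
This completes the induction. Averaging over the signs at the endpoint turns $Z_I$ into $Z_{I'}$. The densities are therefore consistent, and they are shift invariant.

Let $I_-$ end at $0$ and $I_+$ start at $1$. At most one word in a set of disjoint words has a span containing both $0$ and $1$. For each $A$, there are at most $L$ such words. By (24),
$$|Z_{I_-\cup I_+}-Z_{I_-}Z_{I_+}|\le4\omega Z_{I_-}Z_{I_+},$$
so $\psi(g)\le\psi(1)\le4\omega$.

Now let $I_+$ start at $g>m$. Every word whose span meets $[1,g-1]$ involves a sign in that interval. Averaging over these signs leaves exactly $Z_{I_-}Z_{I_+}$, so $\psi(g)=0$. □

**C.2. Proof of Proposition 2.**

*Step 1: superposition.* For $k\ge1$ and $r\ge0$, choose a set $A(k,r)$ of $k$ positive integers as follows. Split $k+r$ into $k$ positive integer gaps that are as equal as possible. Add $1$ to the first gap and $1$ to the last, so that $2$ is added if $k=1$. Let $A(k,r)$ consist of the partial sums of the gaps. Its largest element is $T=k+r+2$. It contains neither $1$ nor $T-1$, and its gaps are at most $r/k+4$.

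Write $P_n(a)=\sum_rp_{n,r}a^r$. For each $n$, apply Lemma 5 to the sets $A(k_n,r)$, $0\le r\le m_nk_n$, with weights $2^{n(k_n+1)}p_{n,r}$. We can take $m=m_n+4$ and $L=(m_n+4)k_n$. Then $\omega$ is the left side of (11). This gives processes $(\sigma^{(n)},\tau^{(n)})$, which we take to be independent.

Independently, draw i.i.d. labels $n_t$ with $P(n_t=n)=2^{-n}$, and put $(\sigma_t,\tau_t)=(\sigma_t^{(n_t)},\tau_t^{(n_t)})$. Condition on the labels, and read off the moments from the densities $Z_I$. This gives three facts.

* (a) The $\sigma_t$ are independent fair signs.
* (b) A product of distinct signs that contains $\tau_t$ has mean zero, unless it contains some $\sigma_s$ with $s\ge t+2$.
* (c) $E(\tau_0\sigma_S)$ is the sum of the $p_{n,r}$ over the pairs $(n,r)$ with $A(k_n,r)=S$.

For (c), note that all the sites in $\{0\}\cup S$ must carry the same label $n$. This has probability $2^{-n(k_n+1)}$.

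*Step 2: the regressors.* Let $\{u_t\}$ be independent fair bits, independent of all the above. Put
$$Q_t=\mathbf 1\{u_t=1,\ u_{t+1}=0,\ \sigma_t\ne\sigma_{t+1}\},\qquad\zeta_t=Q_t\frac{\tau_t-\sigma_t}2,\qquad\phi_t=\frac{1+\sigma_t}2+\zeta_t-\zeta_{t-1}.$$
The pairs $(t,t+1)$ with $Q_t=1$ are disjoint. On such a pair, $(\phi_t,\phi_{t+1})=(\frac{1+\tau_t}2,\frac{1-\tau_t}2)$. Elsewhere, $\phi_t=(1+\sigma_t)/2$. So $\phi$ is stationary and binary, and the signs $\tau$ only decide the order of the two values in a pair.

Let $E_0$ denote expectation when all the signs $\sigma_t,\tau_t$ are independent and fair. Under this law, the $\phi_t$ are independent fair bits. By (a) and (b), $E(\phi_0)=E_0(\phi_0)=1/2$.

The variable $\phi_t$ depends only on the sites $t-1,t,t+1$. Let $\psi_n$ be the coefficient of the $n$-th process. Densities of independent processes multiply, so for $g\ge3$,
$$\psi(g)\le\exp\Big(\sum_n\psi_n(g-2)\Big)-1 .$$
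Here $\psi_n(g-2)=0$ unless $g\le m_n+6$. In that case, (11) gives $\psi_n(g-2)\le2^{-n-1}\vartheta(g)$. Hence $\psi(g)\le e^{\vartheta(g)/2}-1\le\vartheta(g)$.

*Step 3: the error.* Put $y=(1-\mu)^2$ and $S_j=\phi_1+\dots+\phi_j$, with the convention $0^0=1$. By (E2),
$$\Gamma(\mu)=\sum_{j\ge0}E\big[y^{\phi_{-1}+\dots+\phi_{-j}}(\mu^2\sigma_v^2\phi_{-j-1}+\gamma^2)\big]=\frac{\mu^2\sigma_v^2}{1-y}+\gamma^2\sum_{j\ge0}E(y^{S_j}).\tag{25}$$
The second equality uses stationarity and the fact that $\phi_{-j}=1$ infinitely often.

The $\zeta_t$ telescope, so that $S_j=\sum_{t=1}^j(1+\sigma_t)/2+\zeta_j-\zeta_0$. Apart from $u$, the variable $y^{S_j}$ therefore depends only on $\sigma_0,\dots,\sigma_{j+1}$, $\tau_0$ and $\tau_j$. Expand it in products of these signs. By (a), (b) and (c),
$$E(y^{S_j})-E_0(y^{S_j})=\sum_{n,r}p_{n,r}\,E_0\big(\tau_0\sigma_{A(k_n,r)}\,y^{S_j}\big).\tag{26}$$

Fix $A=A(k,r)$, with largest element $T\ge3$. Its term vanishes unless $j\ge T-1\ge2$. We have $a=(1+y)/2$. Put $b=a-1$, so that $y^{(1+\sigma)/2}=a+b\sigma$. Then
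$$y^{S_j}=y^{(1+\sigma_1)/2-\zeta_0}\cdot\prod_{t=2}^{j-1}(a+b\sigma_t)\cdot\big(a+b\sigma_j+bQ_j(\tau_j-\sigma_j)\big),$$
and the factors are independent under $E_0$.

We have $E_0(Q_t)=1/8$. The first factor equals $a-b\tau_0$ when $Q_0=1$, and does not involve $\tau_0$ otherwise. So its product with $\tau_0$ has mean $-b/8$. The last factor has mean $a$. Its products with $\sigma_j$ and $\sigma_{j+1}$ have means $7b/8$ and $b/8$. Separating the cases $j=T-1$, $j=T$ and $j>T$, we obtain
$$\sum_jE_0(\tau_0\sigma_Ay^{S_j})=-\frac b8\,b^ka^r\Big(\frac18+\frac{7a}8+\frac{a^2}{1-a}\Big)=\frac{1+6a+a^2}{64}\,(a-1)^ka^r .$$
All sums converge absolutely, because $\sum_n\|P_n\|<\infty$. Substituting in (26) and (25) proves (12). □

**C.3. Proof of Theorem 4(i) and (ii).** Take $P_n(a)=p_na^{m_nk_n}$, where $p_n>0$ gives equality in (11), and let $k_n\to\infty$. The terms of (12) with $k_n\ge N$ contribute $O(\mu^N)$ in total. So the asymptotic series of (12) can be computed term by term.

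As a polynomial in $-\mu$, the quantity $a-1$ has nonnegative coefficients. Hence, for each $n$, the coefficient of $(-\mu)^j$ in the series of $\Gamma-\Gamma_{\rm iid}$ is at least
$$\frac{\gamma^2}8\,p_n\binom{m_nk_n}{j-k_n}.\tag{27}$$
The coefficients of $\Gamma_{\rm iid}$ are bounded. So (27) is a lower bound for $|\Gamma_{j+2}|$, up to an additive constant.

(i) We may assume $\vartheta(g)\le e^{-g}$. Take $m_n=4^n$ and $j=2k_n$. Since $\binom{mk}k\ge m^k$, the quantity (27) is at least $\beta_n2^{nk_n}/k_n$, where $\beta_n>0$ does not depend on $k_n$. Choose $k_n\ge n$ so large that this exceeds $2^{nk_n/2}=(2^{n/4})^j$. The radius of convergence is then zero.

(ii) Take $\vartheta=e^{-h}$, $m_n=2^n$ and $k_n=\lceil H_n/n\rceil$, where $H_n=h(2^n)$. Regularity gives $p_n\ge e^{-CH_n}$. Let $N=\lfloor H_n\rfloor$ and $j=N-2$. For large $n$,
$$\binom{m_nk_n}{j-k_n}\ge(2^n/n)^{N-2-k_n}\ge e^{-CN}(2^n/n)^N .$$
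Since $\nu(N)\le2^n$, we have $G_N\le C2^n/n$. As $G_N\to\infty$, it follows that $|\Gamma_N|\ge(cG_N)^N$ for these $N$. □

**C.4. Proof of Theorem 4(iii).** The series (20) now converges. Put $k_n=\lceil H_n/n\rceil$ and $T_n=2^nk_n$. By regularity, $k_n$ is eventually nondecreasing, and
$$T_{n+1}\le C_0T_n,\qquad(k_n+1)(n+\log T_{n+1})\le CH_n\tag{28}$$
for large $n$, where $C_0$ is an integer. Let $q_n=\lceil\lambda H_n\rceil$, where $\lambda\ge1$ will be chosen at the end. The constants $C$ below do not depend on $\lambda$.

*Step 1: a flat function.* Put $t_n=\sqrt{T_n}/4$. The convergence of (20) gives $b_0=\sum_n(2q_n+3)/t_n<\infty$. So
$$\Pi(x)=\prod_{n\ge1}\Big(\frac{\sin(x/t_n)}{x/t_n}\Big)^{2q_n+3}$$
is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $b_0$. Let $\Omega(x)=x\sin(2b_0x)\Pi(x)$. This function is even and not identically zero. Since $|\Pi(x)|\le\min(1,(t_n/|x|)^{2q_n+3})$,
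$$\int_{\mathbb R}|\Omega(x)|\,x^{2q_n}dx\le4(T_n/16)^{q_n+1}.\tag{29}$$
The function $\Pi$ decays faster than every power, and its Fourier transform vanishes near $\pm2b_0$. Hence all moments of $\Omega$ vanish.

Define
$$\Psi(a)=\int_{\mathbb R}\Omega(x)e^{(a-1)x^2}dx .$$
This function is holomorphic for $\operatorname{Re}a<1$. By uniqueness of the Laplace transform, it is not identically zero. All its derivatives vanish at $a=1$. For $|a|\le1$, we have $\Psi(a)=\sum_rc_ra^r$, where $c_r=\int\Omega(x)e^{-x^2}x^{2r}dx/r!$. For every $q$,
$$\sum_r|c_r|\,r(r-1)\cdots(r-q+1)\le\int|\Omega(x)|\,x^{2q}dx .$$

For large $n$, we have $k_n\le q_n\le T_n/2$. Omitting the index $n$, for $r\ge T$ we have
$$r^k\le T^k(r/T)^q\le T^k(2/T)^q\,r(r-1)\cdots(r-q+1).$$
With (29), this gives
$$\sum_{r\ge T_n}|c_r|\,r^{k_n}\le T_n^{k_n+1}8^{-q_n}.\tag{30}$$

*Step 2: decomposition.* In the series of $\Psi$, replace each $a^r$ with $r\ge T_n$ by its Taylor polynomial at $a=1$ of degree $k_n-1$. Call the result $\Psi_n$. It is a polynomial of degree less than $T_n$. Its derivatives of order less than $k_n$ at $1$ are those of $\Psi$, so it is divisible by $(a-1)^{k_n}$.

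The difference between $a^r$ and its Taylor polynomial has norm at most $1+\sum_{j<k_n}(2r)^j\le(2r)^{k_n}$. By (28) and (30), there is $n_1$ such that $k_n$ is nondecreasing from $n_1$ on, and
$$\|\Psi-\Psi_n\|\le e^{(C-\lambda)H_n}\qquad(n\ge n_1).$$
Put $P_n=0$ for $n<n_1$, and define the other polynomials by
$$(a-1)^{k_{n_1}}P_{n_1}=\Psi_{n_1+1},\qquad(a-1)^{k_n}P_n=\Psi_{n+1}-\Psi_n\quad(n>n_1).$$
Then $\sum_n(a-1)^{k_n}P_n=\Psi$, and $\deg P_n\le T_{n+1}\le m_nk_n$ for $n\ge n_1$, with $m_n=C_02^n$.

Exact division by $a-1$ multiplies the norm of a polynomial by at most its degree. By (28), for $\lambda$ large and $n>n_1$, the left side of (11) is therefore at most $e^{(C-\lambda)H_n}$. With $\vartheta=e^{-h}$, the right side is at least $e^{-CH_n}$. So (11) holds for all $n>n_1$ if $\lambda$ is large enough. After multiplying $\Psi$ by a small positive constant, it also holds for $n=n_1$.

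Proposition 2 now gives regressors with $\psi(g)\le e^{-h(g)}$ for $g\ge3$ and
$$\Gamma(\mu)-\Gamma_{\rm iid}(\mu)=\gamma^2\,\frac{1+6a+a^2}{64}\,\Psi(a),\qquad a=1-\mu+\frac{\mu^2}2 .$$
The right side is $O(\mu^N)$ for every $N$. It is analytic on $(0,2)$ and not identically zero, so its zeros there are isolated. This proves Theorem 4(iii), and with it the implication (i)⇒(ii) of Theorem 3. □
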